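# A Short Proof of Fast Convergence of the Glauber Dynamics for Sampling Independent Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Glauber dynamics on the independent sets of an $n$-vertex graph of maximum degree $\delta\ge 3$, where a set $\sigma$ has weight $\lambda^{|\sigma|}$. Luby and Vigoda showed that for triangle-free graphs and $\lambda=(1-\alpha)\frac{2}{\delta-2}$, with $0<\alpha<1$, the mixing time is $O(\frac n\alpha\log(n\delta/\epsilon))$. Vigoda extended their result to graphs with triangles. We give a short, self-contained proof of the bound $\lceil\frac{12n}{\alpha}\ln(2n/\epsilon)\rceil$ for the same range of $\lambda$, with or without triangles. The proof traps the dynamics between two sets and computes their drift exactly. The terms that required a case analysis in the original proof cancel by symmetry. A few more lines give mixing time $O(n^2\log(n/\epsilon))$ at $\lambda=\frac2{\delta-2}$.

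## 1 Introduction

In the hard-core model, particles occupy some of the vertices of a graph $G=(V,E)$, and no edge may have both ends occupied. A configuration is thus a member of the family $\Omega$ of independent sets of $G$. Given $\lambda>0$, the hard-core measure on $\Omega$ is

$$\mu(\sigma)=\frac{\lambda^{|\sigma|}}{Z},\qquad Z=\sum_{\eta\in\Omega}\lambda^{|\eta|}.$$

Throughout, $G$ is a simple graph with $n$ vertices and all degrees at most $\delta$, where $\delta\ge3$.

The Glauber dynamics $MC$ is the standard Markov chain for sampling from $\mu$. At each step it draws a uniformly random vertex $v$ and makes one of two *moves* on the current set $\sigma$:

- With probability $\frac1{1+\lambda}$, *delete $v$*: replace $\sigma$ by $\sigma\setminus\{v\}$.
- With probability $\frac\lambda{1+\lambda}$, *insert $v$*: replace $\sigma$ by $\sigma\cup\{v\}$ if $v$ has no neighbor in $\sigma$, and otherwise do nothing.

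The main theorem of Luby and Vigoda [10, Theorem 2] says that if $G$ is triangle-free and $\lambda=(1-\alpha)\frac2{\delta-2}$ with $0<\alpha<1$, then $MC$ is within variation distance $\epsilon$ of $\mu$ after $O(\frac n\alpha\log(n\delta/\epsilon))$ steps. We prove that $\lceil\frac{12n}\alpha\ln(2n/\epsilon)\rceil$ steps suffice for these $\lambda$, and we do not need $G$ to be triangle-free.

The proof follows a lower set $L$ and an upper set $U$ that enclose every run of $MC$. Each of the two sets evolves by the same rule, with the roles of $L$ and $U$ exchanged. When we subtract their drifts, the only term that involves both sets at once is the number of edges between two vertex sets. It appears once with each sign and drops out. What remains is bounded by counting neighbors. The only general fact about Markov chains that we use is the coupling inequality.

### 1.1 Related Work on Sampling

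The proof in [10] applies the path coupling theorem of Bubley and Dyer [2] to a specially weighted shortest-path metric on $\Omega$. It treats separately the moves at distance zero, one and two from a disagreement. It then charges the moves at distance two to the neighbors of the disagreement, with different rules for blocked and unblocked neighbors. Triangles break this accounting. To allow them, Vigoda [13] gave a more involved argument with a potential function on arbitrary pairs of independent sets. Our proof has no metric, path coupling, or charging scheme, and triangles require no attention.

Dyer and Greenhill [6] reached the threshold $\frac2{\delta-2}$ for a different chain, which can also slide a particle along an edge. Huber [9] reproved their result with a bounding chain. Bounds for such modified chains can be transferred to $MC$ by comparison [6, 12], but the resulting mixing times are weaker.

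Larger values of $\lambda$ are now within reach of heavier methods. Following Weitz [14], work on spectral independence and localization [1, 3, 4, 5] established $O(n\log n)$ mixing when $\lambda$ is at most a fixed fraction, less than one, of $(\delta-1)^{\delta-1}/(\delta-2)^\delta$. We do not recover that range. Göbel, Jenssen, Michelen, Pappik, Perkins and Schiller [7] give a short proof of a spectral gap under a condition on the least eigenvalue of $G$. On $\delta$-regular bipartite graphs their condition is $\lambda<\frac1{\delta-1}$, and their mixing bound is quadratic in $n$, so it does not imply the theorem of [10].

### 1.2 Sources of the Argument

Three of our ingredients come from earlier work.

- The pair $(L,U)$ is the bounding chain that Häggström and Nelander [8] used for coupling from the past [11]. See also Huber [9].
- The potential function is essentially that of Luby and Vigoda. If $G$ is $\delta$-regular and we substitute $L=\sigma\cap\eta$ and $U=\sigma\cup\eta$, our $\Phi$ becomes a constant multiple of the function $\Theta(\sigma,\eta)$ that [10, Section 5] displays for the extension to arbitrary graphs.
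- The counting inequality (7) below is equivalent to one in Huber's analysis of the Dyer–Greenhill chain [9, Section 4].

Our contribution is to write this potential as a function of $U$ minus the same function of $L$, and to evaluate it along the bounding chain of $MC$ itself. This produces the exact identities (5) and (6), which replace the case analysis.

## 2 Machinery

### 2.1 Background

Put $m=(1+\lambda)n$. For each vertex $v$, the move "delete $v$" has probability $1/m$ and the move "insert $v$" has probability $\lambda/m$. Since $\mu(\sigma\cup\{v\})=\lambda\mu(\sigma)$ whenever $v\notin\sigma$ and $\sigma\cup\{v\}\in\Omega$, the chain is reversible with stationary distribution $\mu$.

For $0<\epsilon<1$, the mixing time $\tau(\epsilon)$ is the first time from which on the law of $MC$ stays within total variation distance $\epsilon$ of $\mu$, for every initial state.

We write $\Gamma(v)$ for the set of neighbors of $v$. For any $S\subseteq V$, independent or not, the set of vertices left *free* by $S$ is

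$$F(S)=\{v\in V:\Gamma(v)\cap S=\emptyset\}.$$

Enlarging $S$ can only shrink $F(S)$.

### 2.2 Coupling

Start from $L_0=\emptyset$ and $U_0=V$, and update the pair $(L_t,U_t)$ with the random moves of $MC$:

- *Delete $v$*: remove $v$ from both $L$ and $U$.
- *Insert $v$*: add $v$ to $L$ if $v\in F(U)$, and add $v$ to $U$ if $v\in F(L)$. Both tests use the sets as they were before the move.

**Lemma 1.** *Let $(X_t)$ be a copy of $MC$ that starts anywhere in $\Omega$ and uses the same moves. Then for all $t$,*

*(a) $L_t\subseteq X_t\subseteq U_t$;*

*(b) no edge joins $L_t$ to $U_t$, that is, $L_t\subseteq F(U_t)$ and $U_t\subseteq F(L_t)$.*

**Proof.** Both statements hold at time $0$ and survive deletions. An insertion preserves (a) because $F(U)\subseteq F(X)\subseteq F(L)$. It preserves (b) because it affects only one vertex, and that vertex enters either set only if it has no neighbor in the other. □

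Let $X_0$ be arbitrary, and let a second copy $(Y_t)$ use the same moves, starting from an independent sample of $\mu$. Then $Y_t$ has law $\mu$ for every $t$. By (a), $X_t=Y_t$ whenever $L_t=U_t$. The coupling inequality therefore gives

$$\|\mathrm{law}(X_t)-\mu\|_{TV}\le\Pr[X_t\ne Y_t]\le\Pr[L_t\ne U_t].\tag{1}$$

## 3 Analysis of Glauber Dynamics

Let $\lambda=(1-\alpha)\frac2{\delta-2}$ with $0\le\alpha<1$. The value $\alpha=0$ is allowed for use in Section 4. Since $\delta\ge3$, we have $\lambda\le2$, $\lambda\delta\le6$ and $m\le3n$.

### 3.1 Potential Function

Define

$$D=|U|-|L|,\qquad A=|F(L)|-|F(U)|,\qquad \Phi=2D+\lambda A.$$

Since $L\subseteq U$, both $D$ and $A$ lie between $0$ and $n$. Adding one vertex to a set $S$ removes at most $\delta$ vertices from $F(S)$, so $A\le\delta D$. Hence

$$2D\le\Phi\le8D\qquad\text{and}\qquad\Phi\le4n.\tag{2}$$

### 3.2 Analysis

We write $E[\Delta f]$ for the expected change of $f$ in one step, given the current pair $(L,U)$. Let $b(S)$ be the number of vertices with exactly one neighbor in $S$. Let $e(P,Q)$ be the number of ordered pairs of adjacent vertices $(w,v)$ with $w\in P$ and $v\in Q$. Note that $e(P,Q)=e(Q,P)$.

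Take $(S,T)$ to be either $(L,U)$ or $(U,L)$. In both cases "delete $v$" removes $v$ from $S$, and "insert $v$" adds $v$ to $S$ provided that $v\in F(T)$.

The set $S$ shrinks when one of its members is deleted, and grows when a member of $F(T)\setminus S$ is inserted. As $S\subseteq F(T)$ by Lemma 1(b),

$$m\,E[\Delta|S|]=\lambda|F(T)|-(1+\lambda)|S|.\tag{3}$$

A vertex $w$ joins $F(S)$ precisely when it has a single neighbor in $S$ and that neighbor is deleted. A vertex $w\in F(S)$ leaves $F(S)$ precisely when a neighbor of $w$ lying in $F(T)$ is inserted. Summing over $w$,

$$m\,E[\Delta|F(S)|]=b(S)-\lambda\,e(F(S),F(T)).\tag{4}$$

Now subtract the two instances of (3), and the two instances of (4). The last term of (4) is symmetric in $S$ and $T$, so it cancels:

$$m\,E[\Delta D]=\lambda A-(1+\lambda)D,\tag{5}$$

$$m\,E[\Delta A]=b(L)-b(U).\tag{6}$$

To bound the right side of (6), observe that for every $S\subseteq V$,

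$$2|F(S)|+b(S)=\sum_{w\in V}\max\{2-|\Gamma(w)\cap S|,\,0\}.$$

Adding a vertex to $S$ changes at most $\delta$ terms of this sum, each by at most one. We get from $L$ to $U$ by adding $D$ vertices, so

$$2A+b(L)-b(U)\le\delta D.\tag{7}$$

Combining (5), (6) and (7),

$$m\,E[\Delta\Phi]\;\le\;2\bigl(\lambda A-(1+\lambda)D\bigr)+\lambda(\delta D-2A)\;=\;\bigl(\lambda(\delta-2)-2\bigr)D\;=\;-2\alpha D.\tag{8}$$

Since $D\ge\Phi/8$ and $m\le3n$, this gives $E[\Delta\Phi]\le-\frac{\alpha}{12n}\Phi$. By (2), $\Phi_0\le 4n$, and $\Phi_t\ge2$ whenever $L_t\ne U_t$. Therefore

$$\Pr[L_t\ne U_t]\le\tfrac12E[\Phi_t]\le2n\,e^{-\alpha t/(12n)}.$$

Together with (1), this proves the theorem of Luby and Vigoda, without their assumption on triangles.

**Theorem 2.** *Let $G$ be any $n$-vertex graph of maximum degree at most $\delta$, where $\delta\ge3$, and let $\lambda=(1-\alpha)\frac2{\delta-2}$ with $0<\alpha<1$. Then for $0<\epsilon<1$ the mixing time of $MC$ satisfies*

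$$\tau(\epsilon)\le\left\lceil\frac{12n}{\alpha}\ln\frac{2n}\epsilon\right\rceil.$$

## 4 Comments on the Boundary Case

At $\lambda=\frac2{\delta-2}$, inequality (8) says only that $\Phi$ does not increase on average. Luby and Vigoda [10] defer this case to a companion paper. For the Dyer–Greenhill chain, Huber [9] remarks that a martingale argument gives coalescence in time $O(n^2)$. The standard second-moment argument applies here as well.

**Theorem 3.** *Let $G$ be any $n$-vertex graph of maximum degree at most $\delta$, where $\delta\ge3$, and let $\lambda=\frac2{\delta-2}$. Then $\tau(\epsilon)\le\lceil48n^2\ln(2n/\epsilon)\rceil$ for $0<\epsilon<1$.*

**Proof.** Let $\Psi=\Phi(8n-\Phi)$. Since $0\le\Phi\le4n$, we have $4n\Phi\le\Psi\le8n\Phi$ and $\Psi\le16n^2$.

Deleting a vertex of $U\setminus L$ lowers $D$ by one and does not raise $A$, so it lowers $\Phi$ by at least $2$. Such a move has probability $D/m$. By (2),

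$$E[(\Delta\Phi)^2]\ge\frac{4D}{m}\ge\frac{\Phi}{6n}\ge\frac{\Psi}{48n^2}.$$

As $E[\Delta\Phi]\le0$ by (8), and $8n-2\Phi\ge 0$,

$$E[\Delta\Psi]=(8n-2\Phi)\,E[\Delta\Phi]-E[(\Delta\Phi)^2]\le-\frac{\Psi}{48n^2}.$$

Finally, $\Psi_t\ge8n$ whenever $L_t\ne U_t$. Hence $\Pr[L_t\ne U_t]\le E[\Psi_t]/(8n)\le2n\,e^{-t/(48n^2)}$, and (1) completes the proof. □

## References

[1] N. Anari, K. Liu, and S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. In *61st Annual Symposium on Foundations of Computer Science*, 2020.

[2] R. Bubley and M. Dyer. Path coupling: a technique for proving rapid mixing in Markov chains. In *38th Annual Symposium on Foundations of Computer Science*, 1997.

[3] X. Chen, W. Feng, Y. Yin, and X. Zhang. Optimal mixing for two-state anti-ferromagnetic spin systems. In *63rd Annual Symposium on Foundations of Computer Science*, 2022.

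[4] Y. Chen and R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. In *63rd Annual Symposium on Foundations of Computer Science*, 2022.

[5] Z. Chen, K. Liu, and E. Vigoda. Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. In *53rd Annual ACM Symposium on Theory of Computing*, pages 1537–1550, 2021.

[6] M. Dyer and C. Greenhill. On Markov chains for independent sets. *Journal of Algorithms*, 35(1):17–49, 2000.

[7] A. Göbel, M. Jenssen, M. Michelen, M. Pappik, W. Perkins, and L. Schiller. A simple proof of rapid mixing on random regular graphs beyond uniqueness. arXiv:2606.27545, 2026.

[8] O. Häggström and K. Nelander. Exact sampling from anti-monotone systems. *Statistica Neerlandica*, 52(3):360–380, 1998.

[9] M. Huber. Perfect sampling using bounding chains. *Annals of Applied Probability*, 14(2):734–753, 2004.

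[10] M. Luby and E. Vigoda. Fast convergence of the Glauber dynamics for sampling independent sets: Part I. Technical Report TR-99-002, International Computer Science Institute, 1999.

[11] J. Propp and D. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures and Algorithms*, 9:223–252, 1996.

[12] D. Randall and P. Tetali. Analyzing Glauber dynamics by comparison of Markov chains. In *Third Latin American Symposium on Theoretical Informatics*, 1998.

[13] E. Vigoda. A note on the Glauber dynamics for sampling independent sets. *Electronic Journal of Combinatorics*, 8(1):R8, 2001.

[14] D. Weitz. Counting independent sets up to the tree threshold. In *38th Annual ACM Symposium on Theory of Computing*, pages 140–149, 2006.
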